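# Conditioning on several variables in spaces of generalized functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of $Y$ conditional on one continuously distributed variable, viewed as a generalized function of the rank of that variable, can be estimated at a root-$n$ rate with no smoothness assumptions. This paper asks whether any transformation of $d$ conditioning variables to the uniform distribution on the unit cube preserves this property. None does when $d\ge2$. The best uniform rate over all transformations and all estimators is exactly $n^{-1/(2d)}$, and the best bound on the probability of an error $\varepsilon$ is $\exp(-n\varepsilon^{2d})$, up to constants. Any faster rate fails at some fixed distribution. Ranks built from successive medians attain the bound. They also make conditioning well-posed, with the best modulus of continuity up to a logarithm. With Rosenblatt or Monge–Kantorovich ranks no estimator is uniformly consistent.

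## 1 Introduction

The distribution function of $Y$ conditional on $X\in R^d$ is usually written as a ratio with the density of $X$ in the denominator. Zinde-Walsh (2013) removed the denominator by changing the argument. For $d=1$, a continuous marginal distribution function $F_x$ and a test function $\psi$ on $(0,1)$, her definition is

$$
(F_{y|x},\psi)=-\int F_{x,y}(x,y)\,\psi'(F_x(x))\,dF_x(x)=E[1(Y\le y)\psi(U)],\qquad U=F_x(X).\tag{1}
$$

Since $U$ is uniform, this is the integral of $P(Y\le y\mid U=u)$ against $\psi(u)\,du$. Since $U$ is approximated by sample ranks, it can be estimated at a root-$n$ rate even if $X$ has no density.

Can the same be done for several conditioning variables?

For $d>1$ that paper uses the marginal distribution functions $F_1,\dots,F_d$ of the coordinates $X^{(1)},\dots,X^{(d)}$. By Fubini's theorem its functional equals

$$
E\big[1(Y\le y)\,\psi\big(F_1(X^{(1)}),\dots,F_d(X^{(d)})\big)\big].\tag{2}
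$$

Smooth functionals of marginal ranks are root-$n$ estimable (see Radulović, Wegkamp and Zhao, 2017). However, the argument of $\psi$ is no longer uniform. When the copula of $X$ has a density, (2) represents the conditional distribution multiplied by that density, so a denominator is still needed to recover it.

Example. *Let $Y$ be independent of $X\in R^2$, so that the conditional distribution is the constant $F_y(y)$. If $X$ is Gaussian with correlation $1/2$, then (2) is $F_y(y)$ times an unbounded function. If $X^{(1)}=X^{(2)}$, it is $F_y(y)\int_0^1\psi(u,u)\,du$, a measure on the diagonal.*

To keep the meaning of (1) one needs a rule that gives, for each distribution of $X$, a map sending $X$ to the uniform distribution on $(0,1)^d$. Such a rule is called here a rank scale. For distributions with a density, examples are the transformation of Rosenblatt (1952) and the Monge–Kantorovich ranks of Chernozhukov, Galichon, Hallin and Henry (2017).

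The main result (Theorems 3 and 4) is that no rank scale permits a rate faster than $n^{-1/(2d)}$. No continuity, invariance or measurability of the rule is assumed. The proof finds, for a given estimator, a distribution of $X$ on which the estimator uses only a linear ordering of the observations. The ordering locates an observation only to within a set of probability about $n^{-1/2}$. In the cube such a set has diameter at least of order $n^{-1/(2d)}$. Theorem 2 shows that this rate is attained.

Known rates for multivariate ranks mostly concern one construction under regularity conditions (Hütter and Rigollet, 2021; Ghosal and Sen, 2022). Balakrishnan (2026) gives lower bounds that apply to any transport map, by reduction to estimating a distribution in Wasserstein distance. For mean absolute error on a cube, a reduction of that kind cannot give more than $n^{-1/d}$, apart from a logarithm when $d=2$. The exponent $1/(2d)$ occurs as an upper bound for the Hilbert curve distance of Li, Meng, Xu and Yu (2022). To my knowledge it has not been shown to be unavoidable for all constructions.

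Two tools are borrowed. Ramsey's theorem was used to reduce a procedure to one based on order by Moran, Snir and Manber (1985), and in statistics by Diakonikolas, Kane and Nikishkin (2015). Versions for Borel procedures, close to the first step in the proof of Theorem 3, appear in Cristi, Kong and Zhang (2026) and Gui, Barber and Ma (2026). Partitions by successive medians are the trees of Bentley (1975); see also Devroye, Györfi and Lugosi (1996, ch. 20).

## 2 Conditional distribution as a generalized function in a rank scale

It is useful to let the dimension $q$ of the cube differ from $d$; the case above is $q=d$. Put $W=(0,1)^q$ and let $D(W)$ be the space of infinitely differentiable functions with compact support in $W$, extended by zero. For vectors $|\cdot|$ is the maximum norm. The Lipschitz constant of $\psi\in D(W)$ is $L_\psi$, so that $\sup|\psi|\le L_\psi/2$.

**Assumption 1.** *The distribution function of $X$ is continuous; equivalently, each $F_i$ is continuous.*

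A distribution $\mu$ of $X$ that satisfies Assumption 1 is called a design. A *rank scale* assigns to each design a Borel map $T_\mu:R^d\to[0,1]^q$ such that $U=T_\mu(X)$ is uniform. It is *faithful* if $X$ is almost surely a Borel function of $U$. For integrable $g(Y)$ define the generalized function $m_g$ on $D(W)$ by

$$
(m_g,\psi)=E[g(Y)\psi(U)]=\int_W E[g(Y)\mid U=u]\,\psi(u)\,du.\tag{3}
$$

In a faithful scale this is the moment of $g(Y)$ conditional on $X$. The choice $g=1(\cdot\le y)$ defines $F_{y|x}$.

A *tree* is a family of boxes $Q_w$ indexed by binary words $w$, of length $|w|$, with

$$
Q_\emptyset=R^d,\qquad Q_{w0}=Q_w\cap\{x^{(i)}\le t_w\},\qquad Q_{w1}=Q_w\setminus Q_{w0},\qquad i=1+(|w|\bmod d).
$$

In the median tree of $\mu$, $t_w$ is the smallest median of $X^{(i)}$ given $X\in Q_w$. By Assumption 1, $\mu(Q_w)=2^{-|w|}$.

Bisect $[0,1]^q$ in the same cyclic way through its $q$ coordinates. This gives closed boxes $B_w$ with centres $u_w$ and diameters $2^{-\lfloor|w|/q\rfloor}$. The *median scale* sends $x$ to the point common to all $B_w$ with $x\in Q_w$.

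**Lemma 1.** *The median scale is a faithful rank scale. Strictly increasing transformations of the coordinates leave $U$ almost surely unchanged. If $q=d$ and the coordinates of $X$ are independent, $F_{y|x}$ coincides with (2).*

Proof. The successive letters of the word of $X$ are independent fair bits, so $U$ is uniform. Different choices of medians change the boxes only by null sets. The last two statements follow from this by induction on the depth.

Measure the $i$-th side of a box by the increment of $F_i$ over it. The expected size of this side for the box containing $X$ is halved by each round of cuts in direction $i$, and is unchanged by the other rounds. Hence it decreases to zero. Thus $F_i(X^{(i)})$, and with it $X^{(i)}$, is almost surely determined by the letters, and so by $U$. $\blacksquare$

The lower bounds use only $q+1$ test functions and a binary response. Fix $\chi\in D(W)$ with $0\le\chi\le1$ and $\chi=1$ on a set of volume at least $3/4$. For a distribution $P$ of $(X,Y)$ with $Y\in\{0,1\}$ put

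$$
\Psi(u)=\chi(u)\,(1,u^{(1)},\dots,u^{(q)}),\qquad \theta(P)=E[Y\Psi(U)]\in[0,1]^{q+1}.
$$

The components of $\theta$ are values of the generalized conditional mean. They also equal those of $\int\Psi-(F_{0|x},\Psi)$, so the lower bounds apply to the conditional distribution as well.

## 3 Well-posedness of conditioning in the space of generalized functions

Zinde-Walsh (2013, Theorem 1) shows that the generalized density depends continuously on the distribution function. For conditioning, continuity can also be achieved, but with Hölder exponent at most $1/q$. Throughout, $c_q=1/(384(q+1))$.

**Theorem 1.** *(a) Let $q\ge2$. If two joint distribution functions satisfy Assumption 1 and $\sup|F-F'|\le\varepsilon\le1/4$, then in the median scale*

$$
\sup_y|(F_{y|x}-F'_{y|x},\psi)|\le C_dL_\psi\big(\varepsilon\log_2(1/\varepsilon)\big)^{1/q},
$$

*where $C_d$ depends only on $d$.*

*(b) For any rank scale and integer $k\ge1$ there are distributions $P,P'$ with binary $Y$, satisfying Assumption 1, such that $\sup|F-F'|\le1/k$ and $|\theta(P)-\theta(P')|\ge c_qk^{-1/q}$.*

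Proof. See Appendix.

## 4 Convergence of rank estimators of the conditional distribution and conditional moments

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample and put $U_i=T_\mu(X_i)$. Grow a tree $\hat Q_w$ to depth $J=\lfloor\log_2n\rfloor$, cutting a box with $N$ observations at the $\lceil N/2\rceil$-th smallest value of the relevant coordinate. Set $\hat U_i=u_w$ if $X_i\in\hat Q_w$ and $|w|=J$. Define

$$
(\hat m_g,\psi)=\frac1n\sum_{i=1}^ng(Y_i)\psi(\hat U_i),\tag{4}
$$

and write $\hat F_{y|x}$ when $g=1(\cdot\le y)$.

**Theorem 2.** *Let $q\ge2$ and let Assumption 1 hold. In the median scale:*

*(a) For $s\ge0$ and $1\le p<q$, with probability at least $1-e^{-s^2/2}$,*

$$
\frac1n\sum_{i=1}^n|\hat U_i-U_i|^p\le\frac{2^pq}{q-p}\Big(\frac{5+s}{\sqrt n}\Big)^{p/q}.
$$

*(b) For any $y$, any $\varepsilon>0$ and any $\psi\in D(W)$ with $L_\psi\le1$,*

$$
P\big(|(\hat F_{y|x}-F_{y|x},\psi)|>\varepsilon\big)\le3\exp\big(-n(\varepsilon/8)^{2q}/100\big).
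$$

*(c) If $E|g(Y)|^r<\infty$ for some $r>q/(q-1)$, then $(\hat m_g-m_g,\psi)=O_p(n^{-1/(2q)})$ for every $\psi\in D(W)$.*

Proof. See Appendix.

**Remark 1.** For $q=1$ the root-$n$ rate is available for every $d$. Take a Borel injection $\beta:R^d\to R$ and let $U_i$ and $\hat U_i$ be the population and empirical distribution functions of $\beta(X)$ evaluated at $\beta(X_i)$. This scale is faithful, and the Dvoretzky–Kiefer–Wolfowitz inequality gives $P(\max_i|\hat U_i-U_i|>\varepsilon)\le2e^{-2n\varepsilon^2}$. The estimator (4) is then a linear function of concomitants of order statistics, as in Yang (1981). The price is that $d$ variables are coded by a single argument.

## 5 Lower bounds on the rate of convergence in an arbitrary rank scale

An estimator is any Borel function of the sample. Let $\Phi_\infty$ be the class of distributions for which $X$ has a positive infinitely differentiable density, $Y\in\{0,1\}$, and $P(Y=1\mid X=x)$ is infinitely differentiable.

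**Theorem 3.** *Let $d,q\ge1$. For any rank scale, any $n\ge1$, any estimator $\hat\theta$ and any $0<\varepsilon\le c_q/48$, there is $P\in\Phi_\infty$ such that*

$$
P\big(|\hat\theta-\theta(P)|>\varepsilon\big)\ge\tfrac15\exp\big(-32n(6\varepsilon/c_q)^{2q}\big).
$$

*The scale need only be defined for the designs that occur in $\Phi_\infty$.*

Proof. See Appendix.

By Theorems 2 and 3 and Remark 1, a small error $\varepsilon$ with a small failure probability $\delta$ requires a sample size of exact order $\varepsilon^{-2q}\log(1/\delta)$ in the best scale. This order depends on the number of arguments of the test functions and not on $d$. The same rate governs estimation of the ranks themselves.

**Corollary.** *For $q\ge2$, as $n\to\infty$,*

$$
\inf_T\ \inf_{\tilde U}\ \sup_\mu\ E\,\frac1n\sum_{i=1}^n|\tilde U_i-T_\mu(X_i)|\asymp n^{-1/(2q)},
$$

*where the infima are over all rank scales and all Borel functions $\tilde U_1,\dots,\tilde U_n$ of $X_1,\dots,X_n$.*

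Proof. The upper bound follows by integrating Theorem 2(a). Conversely, let $R_n$ be the supremum for given $T$ and $\tilde U$. The estimator $\hat\theta=n^{-1}\sum Y_i\Psi(\tilde U_i)$ satisfies $E|\hat\theta-\theta|\le L_\Psi R_n+(q+1)n^{-1/2}$, with $L_\Psi$ the Lipschitz constant of $\Psi$. Apply Theorem 3 with $\varepsilon=c_qn^{-1/(2q)}/48$. $\blacksquare$

In Theorem 3 the unfavourable distribution depends on $n$. The limit theorems of Zinde-Walsh (2013) are stated for each fixed distribution, which is a weaker requirement. It cannot be met either.

**Theorem 4.** *For any rank scale, any sequence of estimators $\hat\theta_n$ and any positive sequence $r_n=o(n^{-1/(2q)})$, there is a single distribution $P$ with binary $Y$, satisfying Assumption 1, under which $\hat\theta_n-\theta(P)$ is not $O_p(r_n)$. In particular, root-$n$ convergence for every distribution is impossible when $q\ge2$.*

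Proof. See Appendix.

**Remark 2.** If $\mu$ were known, the average of $Y_i\Psi(U_i)$ would be root-$n$ consistent in every scale. The loss comes entirely from ignorance of the design, as in the examples of Robins and Ritov (1997).

## 6 Conditional distribution in the Rosenblatt and Monge–Kantorovich scales

Let $q=d\ge2$ and let $X$ have a density. In the Rosenblatt scale $U^{(i)}$ is the distribution function of $X^{(i)}$ conditional on the preceding coordinates, evaluated at $X^{(i)}$. In the Monge–Kantorovich scale $T_\mu$ is the gradient of a convex function. For nonzero $\psi\in D(W)$ put

$$
\kappa(\psi)=\inf_{\varphi\in L_1(0,1)}\int_W|\psi(u)-\varphi(u^{(1)})|\,du.
$$

This is positive, because functions of $u^{(1)}$ form a closed subspace of $L_1(W)$ that contains no nonzero test function.

**Theorem 5.** *In either scale, for any nonzero $\psi\in D(W)$, any $n$ and any estimator of $E[Y\psi(U)]$, there is $P\in\Phi_\infty$ under which the error exceeds $\kappa(\psi)/5$ with probability at least $2/5$.*

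Proof. See Appendix.

For the Rosenblatt scale this is in the spirit of the impossibility result of Shah and Peters (2020) on testing conditional independence.

## 7 Conclusion and further questions

A conditional distribution given $d$ variables can be represented as a generalized function on $(0,1)^d$ that is well-posed and uniformly estimable under continuity alone. The best possible rate is $n^{-1/(2d)}$. A weak topology therefore delivers a parametric rate for all distributions only when the test functions have one argument.

The designs in Theorems 3 and 5 are smooth but highly concentrated, and the design in Theorem 4 is singular. The best rate when the density has known upper and lower bounds is not determined here. It is also left open whether some faithful scale removes the logarithm in Theorem 1(a).

## 8 Appendix

**Lemma 2.** *Let $Q_w$ be the median tree of $\mu$ and $T_\mu$ the median scale. Let $Q'_w$ be any tree of depth $J$, and put $T'(x)=u_w$ for $x\in Q'_w$, $|w|=J$. If $\rho$ is a probability measure and*

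$$
\lambda\ge\max\Big\{2^{-J},\ \sum_{1\le|w|\le J}2^{-|w|}|\rho(Q'_w)-\rho(Q_w)|\Big\},
$$

*then $\int|T_\mu-T'|^p\,d\rho\le\frac{2^pq}{q-p}\lambda^{p/q}$ for $1\le p<q$.*

Proof. Let $e_j=\sum_{|w|=j}\rho(Q_w\setminus Q'_w)$ be the mass of points whose words of length $j$ in the two trees differ.

Suppose $t_w\le t'_w$. The points of $Q_w\cap Q'_w$ that receive different next letters lie in $Q'_{w0}\setminus Q_{w0}$. Since $Q_{w0}\setminus Q'_{w0}\subset Q_w\setminus Q'_w$, their mass is at most

$$
\rho(Q'_{w0})-\rho(Q_{w0})+\rho(Q_w\setminus Q'_w).
$$

If $t_w>t'_w$, the same holds with $w1$ in place of $w0$. Summing over $w$,

$$
e_{j+1}\le2e_j+\sum_{|v|=j+1}|\rho(Q'_v)-\rho(Q_v)|.
$$

As $e_0=0$, it follows that $e_j\le2^j\lambda$ for $j\le J$.

For $0<s<1$ take $j=q\lceil\log_2(1/s)\rceil$, so that $2^j\le(2/s)^q$. If $j\le J$, agreement of the words of length $j$ implies $|T_\mu-T'|\le s$. Hence

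$$
\rho(|T_\mu-T'|>s)\le\min\{1,(2/s)^q\lambda\}.
$$

If $j>J$, the right side is $1$ and the bound holds trivially. Integrate it against $ps^{p-1}ds$. $\blacksquare$

**Lemma 3.** *In any rank scale, if $\mu(G)>0$ and $\chi(u)=1$, then*

$$
E\big[\,|\Psi(U)-\Psi(u)|\ \big|\ X\in G\big]\ge\mu(G)^{1/q}/16.
$$

Proof. If $|\Psi(U)-\Psi(u)|\le r$, then $1-\chi(U)\le r$ and $|\chi(U)U-u|\le r$, so $|U-u|\le2r$. This has probability at most $(4r)^q$. For $r=\mu(G)^{1/q}/8$ that probability is at most $\mu(G)/2$. $\blacksquare$

For a fixed design and a Borel function $m:R^d\to[0,1]$, write $P_m$ for the distribution with binary $Y$ and $P(Y=1\mid X)=m(X)$. Put $\theta(m)=\theta(P_m)$. Three facts will be used repeatedly.

*Averaging.* Let $v$ be a bounded function of $X$, let $H$ be a function of $X$ with finitely many values, and let $m_0$ take values in $[\eta,1-\eta]$. Put

$$
\sigma=\operatorname{sign}(v-E[v|H]),\qquad m=m_0+\eta\sigma,\qquad m'=m_0+\eta E[\sigma|H].\tag{5}
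$$

Then $(H,Y)$ has the same distribution under $P_m$ and $P_{m'}$, while $E[(m-m')v]=\eta E|v-E[v|H]|$.

*Rounding.* Truncating $\hat\theta$ to $[0,1]^{q+1}$ and rounding it to accuracy $\varepsilon$ gives a statistic $S$ with finitely many values, and $|\hat\theta-\theta|\ge|S-\theta|-\varepsilon$.

*Continuity.* Changing $m$ by $\tau$ in $L_1(\mu)$ changes $\theta(m)$ by at most $\tau$, and the probability of any sample event by at most $n\tau$. If $\mu$ has a density, mollification makes $m$ infinitely differentiable with $\tau$ arbitrarily small.

**Proof of Theorem 1.**

(a) Put $\tau=\varepsilon\log_2(1/\varepsilon)$ and $J=\lfloor\log_2(1/\tau)\rfloor$. Then $J\varepsilon\le\tau\le2^{-J}\le2\tau$. Let $Q'_w$ be the median tree of the second design $\mu'$, and define $T'$ as in Lemma 2.

By inclusion and exclusion, the two probabilities of $\{X\in Q'_w,\,Y\le y\}$ differ by at most $2^d\varepsilon$. The same is true without the restriction on $Y$. Since $\mu'(Q'_w)=\mu(Q_w)$, Lemma 2 applies with $\rho=\mu$ and $\lambda=2^d\tau$. Together with the diameters of the $B_w$, it gives

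$$
\int|T_\mu-T'|\,d\mu\le4(2^d\tau)^{1/q},\qquad |T_{\mu'}-T'|\le2(2\tau)^{1/q}.
$$

It remains to compare the two expectations of $1(Y\le y)\psi(T'(X))$. With $w^-$ the parent of $w$,

$$
\psi(T')=\psi(u_\emptyset)+\sum_{1\le|w|\le J}\big(\psi(u_w)-\psi(u_{w^-})\big)1_{Q'_w}.
$$

Each coefficient at depth $j$ is at most $L_\psi2^{-j/q}$ in absolute value. So the expectations differ by at most

$$
2^d\varepsilon L_\psi\sum_{j=0}^J2^{j(1-1/q)}\le2^{d+2}L_\psi\tau^{1/q}.
$$

(b) Let $\mu$ be uniform on $\bigcup_{i=1}^k(i-1,i)^d$, let $I$ be the index of the cube containing $X$, and put $V=\Psi(U)$. Let $V'$ be an independent copy of $V$ conditional on $I$. By Lemma 3,

$$
2E|V-E[V|I]|\ge E|V-V'|\ge\tfrac3{64}k^{-1/q}.
$$

Some component $v$ of $V$ thus has $E|v-E[v|I]|\ge2c_qk^{-1/q}$. Apply (5) with $H=I$ and $m_0=\eta=1/2$ to obtain the required difference in $\theta$.

The two distributions of $(I,Y)$ agree. A lower orthant contains or misses every cube except at most one. Hence $\sup|F-F'|\le1/k$. $\blacksquare$

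**Proof of Theorem 2.**

(a) Let $\mu_n$ be the empirical distribution of the $X_i$. Almost surely no coordinate has ties. Then $\hat Q_w$ contains $\lfloor n2^{-|w|}\rfloor$ or $\lceil n2^{-|w|}\rceil$ observations. The sum in Lemma 2, for $\rho=\mu_n$ and $Q'=\hat Q$, is therefore at most $J/n+\Lambda$, where

$$
\Lambda=\sum_{1\le|w|\le J}2^{-|w|}\,\big|\mu_n(Q_w)-2^{-|w|}\big|.
$$

Binomial variances give $E\Lambda\le\sum_{j\ge1}(2^{-j}/n)^{1/2}\le3/\sqrt n$. Replacing one observation changes $\Lambda$ by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives

$$
P\big(\Lambda>(3+s)/\sqrt n\big)\le e^{-s^2/2}.
$$

Since $J/n\le2/\sqrt n$ and $2^{-J}\le2/n$, outside this event Lemma 2 applies with $\lambda=(5+s)/\sqrt n$.

For the other parts use

$$
|(\hat m_g-m_g,\psi)|\le\frac{L_\psi}n\sum|g(Y_i)|\,|\hat U_i-U_i|+\Big|\frac1n\sum g(Y_i)\psi(U_i)-(m_g,\psi)\Big|.\tag{6}
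$$

(b) As $|\psi|\le1/2$, we may assume $\varepsilon\le1$. Put $a=\sqrt n(\varepsilon/8)^q$. If $a<10$, the stated bound exceeds $1$. Otherwise part (a), with $p=1$ and $s=a-5$, shows that the first term in (6) exceeds $\varepsilon/2$ with probability at most $e^{-a^2/8}$. By Hoeffding's inequality the second does so with probability at most $2e^{-n\varepsilon^2/2}\le2e^{-a^2/8}$.

(c) The exponent $p=r/(r-1)$ is less than $q$. Hölder's inequality and part (a) show that the first term in (6) is $O_p(n^{-1/(2q)})$. The second is $O_p(n^{-1/2})$ if $r\ge2$. If $r<2$, it is $o_p(n^{-1/p})$ by the Marcinkiewicz–Zygmund law of large numbers. $\blacksquare$

The next lemma is the main step in Theorems 3 and 4. Write $[k]=\{1,\dots,k\}$, and let $S(x,y)$ be a statistic defined for $x\in(R^d)^n$, $y\in\{0,1\}^n$. Call a design $\mu$ *$(K,k,\delta)$-ordinal for $S$* if there are Borel functions $A:R^d\to[K]$ and $I:R^d\to[k]$, and a Borel set $G\subset(R^d)^n$, such that:

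1. $(A(X),I(X))$ is uniform on $[K]\times[k]$, and $\mu^n(G)\ge1-\delta$.
2. For $x\in G$ the numbers $I(x_1),\dots,I(x_n)$ are distinct, and $S(x,y)$ depends only on their relative order, on $A(x_1),\dots,A(x_n)$ and on $y$.

**Lemma 4.** *Let $b\ge8$ be an integer, let $k$ be a multiple of $4b$, and let $\mu$ be $(K,k,\delta)$-ordinal for a statistic $S$ with values in $R^{q+1}$. Let $m_0$ be a function of $A$ with values in $[\eta,1-\eta]$, $\eta>0$. Then in any rank scale there is $m$ with $|m-m_0|\le\eta$ such that*

$$
P_m\big(|S-\theta(m)|\ge c_q\eta(Kb)^{-1/q}\big)\ge\tfrac14e^{-8n/b^2}-\delta.
$$

Proof. Put $\ell=k/b$ and $M=\{i:k/4<i\le3k/4\}$. Let $V=\Psi(U)$ have components $V_j$, and put $\gamma_j(a,i)=E[V_j\mid A=a,I=i]$. Define

$$
\Delta_{0j}=E|V_j-\gamma_j(A,I)|,\qquad \Delta_{lj}=E\big[1(I\in M)\,|\gamma_j(A,I+l)-\gamma_j(A,I)|\big],\quad1\le l\le\ell.
$$

*Step 1: one of these quantities is large.* Given $X$ with $A=a$ and $I=i\in M$, draw $X'$ from $\mu$ conditioned on $\{A=a,\ i<I\le i+\ell\}$. This set has mass $1/(Kb)$. Put $V'=\Psi(T_\mu(X'))$. Since $P(I\in M,\ \chi(U)=1)\ge1/4$, Lemma 3 gives

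$$
E[1(I\in M)|V-V'|]\ge(Kb)^{-1/q}/64.
$$

The difference $I(X')-I(X)$ is uniform on $[\ell]$. For each of its values, the distribution of $X'$ restricted to the event $\{I\in M\}$ is bounded above by $\mu$. The triangle inequality through the two conditional means thus gives

$$
E[1(I\in M)|V_j-V'_j|]\le2\Delta_{0j}+\frac1\ell\sum_{l=1}^\ell\Delta_{lj}.
$$

Summing over the $q+1$ components shows that, for some $j$ and some $0\le l\le\ell$,

$$
\Delta_{lj}\ge2c_q(Kb)^{-1/q}.\tag{7}
$$

*Step 2: two regression functions that $S$ cannot separate.* For each observation put $Z=(I-\zeta)/k$, with $\zeta$ an independent uniform variable on $(0,1)$. Then $Z$ is uniform and independent of $A$, and $I=\lceil kZ\rceil$. Let $\Omega$ consist of all the $A_i$, all the $Y_i$ and the relative order of $Z_1,\dots,Z_n$. On $G$ we have $S=S_0(\Omega)$ for a fixed function $S_0$.

We find $m,m'$ within $\eta$ of $m_0$ such that $|\theta(m)-\theta(m')|\ge\eta\Delta_{lj}$, and such that the Kullback–Leibler divergence between the two distributions of $\Omega$ is at most $8n/b^2$.

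If $l=0$, use (5) with $v=V_j$ and $H=(A,I)$. The divergence is zero.

If $l\ge1$, let $\sigma(a,i)$ be the sign of $\gamma_j(a,i+l)-\gamma_j(a,i)$ for $i\in M$, and zero for all other integers $i$. Put

$$
m=m_0+\eta\,\sigma(A,I),\qquad m'=m_0+\eta\,\sigma(A,I-l).
$$

A change of summation index gives $\theta_j(m')-\theta_j(m)=\eta\Delta_{lj}$.

Set $t=l/k\le1/b$. Let $\phi$ be the increasing piecewise linear function through

$$
(0,0),\quad(\tfrac14+t,\tfrac14),\quad(\tfrac34+t,\tfrac34),\quad(1,1).
$$

Then $\sigma(A,I-l)=\sigma(A,\lceil k\phi(Z)\rceil)$. So the distribution of $(A,Y)$ given $\phi(Z)=z$ under $P_{m'}$ equals its distribution given $Z=z$ under $P_m$.

The density of $\phi(Z)$ is $1+4t$ on $(0,\frac14)$, $1$ on $(\frac14,\frac34)$ and $1-4t$ on $(\frac34,1)$. Its chi-square divergence from the uniform is $8t^2$, and this bounds the Kullback–Leibler divergence. Hence the divergence of the sample $(\phi(Z_i),A_i,Y_i)$ under $P_{m'}$ from the sample $(Z_i,A_i,Y_i)$ under $P_m$ is at most $8n/b^2$. Since $\phi$ preserves order, $\Omega$ is the same function of both samples, and the bound passes to $\Omega$.

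*Step 3: the testing bound.* If two distributions $P,P'$ have Kullback–Leibler divergence at most $x$, then $P(E)+P'(E^c)\ge\frac12e^{-x}$ for every event $E$ (Tsybakov, 2009, Lemma 2.6). By (7), the open balls of radius $c_q\eta(Kb)^{-1/q}$ around $\theta(m)$ and $\theta(m')$ are disjoint. So under one of the two distributions $S_0(\Omega)$ misses the corresponding ball with probability at least $\frac14e^{-8n/b^2}$. Under both, $S\ne S_0(\Omega)$ has probability at most $\delta$. $\blacksquare$

**Proof of Theorem 3.**

We first construct smooth ordinal designs. Let $S$ have finitely many values, and write $\mathbf S(x)=(S(x,y))_{y\in\{0,1\}^n}$. Fix $0<\delta<1$ and $k\ge n^2/\delta$.

Call a finite list of distinct points of $R^d$ *regular* if every $n$-tuple of distinct points from it is a Lebesgue density point of the level set of $\mathbf S$ that contains it. By the density theorem and Fubini's theorem, almost every list of a given length is regular.

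For a regular list $z_1,\dots,z_k$, let $\nu_{i,h}$ be the distribution of $z_i+h\xi$, where $\xi$ has a fixed infinitely differentiable density supported in $[-1,1]^d$. With $\nu_0$ the standard Gaussian distribution, put

$$
\mu_h=\frac{1-h}k\sum_{i=1}^k\nu_{i,h}+h\nu_0.\tag{8}
$$

This design has a positive infinitely differentiable density. For small $h$ the cubes $z_i+[-h,h]^d$ are disjoint and have $\nu_0$-mass below $1/k$. Enlarge them to a Borel partition of $R^d$ into sets of $\nu_0$-mass $1/k$, and let $I(x)$ be the index of the set containing $x$. Then $I(X)$ is uniform under $\mu_h$.

A tie among the $I_i=I(X_i)$ has probability at most $n^2/(2k)\le\delta/2$. The density of $\nu_{i,h}$ is $O(h^{-d})$. Regularity therefore shows that, for all small $h$,

$$
\mu_h^n\big(I_1,\dots,I_n\text{ are distinct and }\mathbf S(X_1,\dots,X_n)=\mathbf S(z_{I_1},\dots,z_{I_n})\big)\ge1-\delta.\tag{9}
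$$

Now start from a regular list of length $N$. Colour each set of indices $i_1<\dots<i_n$ by the table of values $\mathbf S(z_{i_{\pi(1)}},\dots,z_{i_{\pi(n)}})$ over all permutations $\pi$. The number of colours is bounded independently of $N$. By the finite Ramsey theorem, for large $N$ there are $k$ indices all of whose $n$-element subsets have the same colour.

Use these $k$ points, in increasing order of index, in (8). For distinct $I_i$ the value $\mathbf S(z_{I_1},\dots,z_{I_n})$ depends only on their relative order. Thus $\mu_h$ is $(1,k,\delta)$-ordinal for $S$ when $h$ is small.

To finish, let $S$ be $\hat\theta$ rounded to accuracy $\varepsilon$. Put

$$
b=\lfloor(c_q/(6\varepsilon))^q\rfloor\ge8,\qquad\delta=\tfrac1{40}e^{-8n/b^2},
$$

and take $k\ge n^2/\delta$ divisible by $4b$. Lemma 4 with $K=1$ and $m_0=\eta=1/2$ gives $m$ such that $|S-\theta(m)|\ge3\varepsilon$ with probability at least $\frac14e^{-8n/b^2}-\delta$. On that event $|\hat\theta-\theta(m)|\ge2\varepsilon$.

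Replace $m$ by an infinitely differentiable function within $\min(\varepsilon/2,\delta/n)$ of it in $L_1(\mu_h)$. The resulting distribution is in $\Phi_\infty$, and the error exceeds $\varepsilon$ with probability at least $\frac15e^{-8n/b^2}$. Finally, $b\ge\frac12(c_q/(6\varepsilon))^q$. $\blacksquare$

**Proof of Theorem 4.**

Let $S_n$ be $\hat\theta_n$ rounded to accuracy $r_n$, and define $\mathbf S_n$ as above. We construct one design that is ordinal for infinitely many $S_n$, and then one regression function.

Two results from Kechris (1995, Theorems 8.38 and 19.1) are needed. First, a Borel map from a Polish space to a finite set has a continuous restriction to some dense $G_\delta$ set. Second (Kuratowski–Mycielski), given a comeagre subset of $(R^d)^n$ for each $n$, there is a Cantor set $C\subset R^d$ all of whose $n$-tuples of distinct points belong to the $n$-th subset, for every $n$.

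Thus we can choose $C$ so that each $\mathbf S_n$ is locally constant on the $n$-tuples of distinct points of $C$. We can also require that distinct points of $C$ differ in every coordinate, since such pairs form a dense open set. Then every atomless distribution on $C$ satisfies Assumption 1.

*The design.* At stage $j$ we have disjoint nonempty sets $C_1,\dots,C_{K_j}$ that are closed and open in $C$. At stage 1 the only set is $C$. Choose $n=n_j$, larger than the preceding choices, such that

$$
r_n\le j^{-1}(K_j\sqrt n)^{-1/q}.\tag{10}
$$

Put $b_j=8\lceil\sqrt n\rceil$, and take $k_j\ge10n^2$ divisible by $4b_j$.

Pick distinct points $z_{a,1},\dots,z_{a,N}$ in each $C_a$. Colour $i_1<\dots<i_n$ by the table of values

$$
\mathbf S_n(z_{a_1,i_{\pi(1)}},\dots,z_{a_n,i_{\pi(n)}})
$$

over all $(a_1,\dots,a_n)\in[K_j]^n$ and all permutations $\pi$. For large $N$, Ramsey's theorem gives $k_j$ indices on which the colour is constant. Relabel them $1,\dots,k_j$ in increasing order.

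Surround the retained points by disjoint sets $C_{a,i}\subset C_a$, closed and open in $C$, of diameter at most $1/j$. Take them so small that $\mathbf S_n$ is constant on each product of $n$ different sets. These are the sets of stage $j+1$.

Let $\mu$ give equal mass to the sets of each stage. It is atomless and carried by $C$. Put $(A,I)=(a,i)$ on $C_{a,i}$. A tie among $n_j$ values of $I$ has probability at most $1/20$. Hence $\mu$ is $(K_j,k_j,1/20)$-ordinal for $S_{n_j}$, for every $j$.

*The regression function.* The set $\mathcal M=\{m\in L_1(\mu):0\le m\le1\}$ is a complete metric space. For integers $L\ge1$ put

$$
O_L=\Big\{m\in\mathcal M:\ P_m\big(|S_{n_j}-\theta(m)|>Lr_{n_j}\big)>\tfrac16\ \text{ for some }j\ge L\Big\}.
$$

This set is open, because $S_{n_j}$ has finitely many values and both its distribution and $\theta(m)$ are continuous in $m$.

It is also dense. Functions that are constant on the sets of some stage, with values in $(0,1)$, are dense in $\mathcal M$. Take such a function $m_0$ and any sufficiently small $\eta>0$. For each large $j$, Lemma 4 gives $m$ within $\eta$ of $m_0$ such that

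$$
|S_{n_j}-\theta(m)|\ge c_q\eta(16K_j\sqrt{n_j})^{-1/q}
$$

with probability at least $\frac14e^{-1/8}-\frac1{20}>\frac16$. By (10) the right side exceeds $Lr_{n_j}$ for large $j$, so $m\in O_L$.

By Baire's theorem some $m$ lies in every $O_L$. Under $P_m$, for every $L$ there is $j\ge L$ such that $|\hat\theta_{n_j}-\theta(m)|>(L-1)r_{n_j}$ with probability above $1/6$. $\blacksquare$

**Proof of Theorem 5.**

Write $\kappa=\kappa(\psi)$. Let $S$ be the estimator truncated to $[-\sup|\psi|,\sup|\psi|]$ and rounded to accuracy $\kappa/100$. Put $\delta=1/20$, $k=20n^2$ and $e=(1,0,\dots,0)$. Take a sequence of regular lists converging to $(e,2e,\dots,ke)$. Form the designs (8), with $h\to0$ fast enough for (9) to hold along the sequence.

In both scales $(X,U)$ converges in distribution to $(\lceil kU^{(1)}\rceil e,U)$. For the Rosenblatt scale this follows from $U^{(1)}=F_1(X^{(1)})$ and convergence of the quantile functions.

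For the Monge–Kantorovich scale, $(X,U)$ is an optimal coupling for quadratic cost. Weak limits of optimal couplings with bounded costs are optimal (Villani, 2009, Theorem 5.20). In the limit $X$ lies on the first axis, so optimality means maximizing $E[X^{(1)}U^{(1)}]$. The unique solution is $X=\lceil kU^{(1)}\rceil e$.

Since also $X-Ie\to0$ in probability, $P(I=\lceil kU^{(1)}\rceil)\to1$. By the definition of $\kappa$, some design in the sequence has

$$
E\big|\psi(U)-E[\psi(U)|I]\big|\ge0.9\kappa.
$$

Apply (5) with $v=\psi(U)$, $H=I$ and $m_0=\eta=1/2$. The two values of $E[Y\psi(U)]$ differ by at least $0.45\kappa$, and the sample $(I_i,Y_i)$ has the same distribution in both cases. By (9), in one case the error of $S$ is at least $0.225\kappa$ with probability at least $1/2-\delta=0.45$.

Rounding accounts for at most $0.01\kappa$ of this error. Mollify the regression function so that the target moves by at most $0.01\kappa$ and probabilities by at most $0.05$. The original estimator then has error above $\kappa/5$ with probability at least $2/5$. $\blacksquare$
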